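# Matching the Demonstrator in Polynomial Time: A Dichotomy for Non-Hallucinating Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Grama and Szpankowski showed that when the facts set comes from a class of finite VC-dimension, one can learn a generative model that rarely hallucinates and is as informative as the demonstrator. Their learner maximizes information over all safe models. For entropy, this maximum is intractable even to approximate. We ask whether keeping up with the demonstrator is computationally easier than maximizing, and answer the question for strings of length $L$ governed by unknown rules from a fixed finite constraint language. If the language has a weak near-unanimity polymorphism, a polynomial-time learner *never* hallucinates and matches the entropy of an *arbitrary* faithful demonstrator up to a factor $O(\log^2L)$ and two bits. The same holds for the entropy of any letter-by-letter reading of the output. For every other language, assuming one-way functions, there is a reading under which the demonstrator has $L^{0.99}$ bits while efficient non-hallucinating learners reach only $O(\log L)$. The main tool is an algorithmic Sauer–Shelah lemma for tractable constraint satisfaction problems.

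## 1 Introduction

A model can avoid hallucinations by repeating its training set. To exclude this, Wu et al. (2025) require the model to carry as much information as the source of its data. They meet this requirement for every concept class of finite VC-dimension by selecting the most informative model that is safe for all concepts consistent with the sample. They leave computational efficiency, and the use of logical rules as prior knowledge, for future work.

Their learner does more than their definition asks. It competes with the best safe model, whereas the definition only asks it to compete with the demonstrator, of which it has samples. This paper shows that the difference matters computationally.

The setup is as follows. Let $D$ be a finite alphabet and $\mathcal X=D^L$, with $|D|,L\ge2$. An unknown *facts set* $\mathcal T\subseteq\mathcal X$ is observed through $n$ i.i.d. samples from an unknown *demonstrator* $q$. The demonstrator is *faithful*, meaning $q[\mathcal T]=1$, and is otherwise arbitrary. The hallucination rate of a model $p$ is $\mathsf{hall}(p,\mathcal T)=p[\mathcal X\setminus\mathcal T]$.

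A *rule language* $\Gamma$ is a finite set of relations on $D$, of arity at most $r$, that includes every singleton $\{a\}$. A *rule* is a condition $(x_{i_1},\dots,x_{i_s})\in R$ with $R\in\Gamma$. The concept class $\mathcal C_\Gamma$ consists of the sets defined by conjunctions of rules. There are at most $M=|\Gamma|L^r$ rules, so $\mathsf{VC}(\mathcal C_\Gamma)\le M$, and polynomially many samples suffice if computation is free. A learner is *efficient* if it runs in randomized polynomial time and outputs a circuit that samples from its model $\hat p$. Our question is:

> *For which rule languages can an efficient learner avoid hallucination and still come close to the entropy of every faithful demonstrator?*

**Strings and their readings.** Not all variation is informative. If a string holds a statement and its proof, we may wish to count only variation in the statement. A *reading* is a tuple $\pi$ of maps $\pi_i:D\to D$, known to the learner and applied letter by letter. It can hide positions or merge synonyms. Our information measure $H_\pi(p)$ is the Shannon entropy of $\pi(\mathbf x)$ for $\mathbf x\sim p$. The identity reading gives the usual entropy $H(p)$.

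Our contributions are the following.

- **Maximizing information is hard even for simple rules.** For rules of the form $\neg(x_i\wedge x_j)$, the learning rule of Wu et al. cannot be approximated within $L^{1-\beta}$ for any $\beta>0$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Example 1).
- **Nearly matching the demonstrator is easy for every tractable language.** Suppose $\Gamma$ has a weak near-unanimity polymorphism, which is the criterion for tractable satisfiability. Our main result, Theorem 3, gives an efficient learner whose model is uniform on $2^k$ facts with distinct readings, where
$$H_\pi(q)\le O\big(k\log^2(8L/k)\big)+2.$$
The loss is a constant factor when $H_\pi(q)=\Omega(L)$. Assuming one-way functions, some loss is unavoidable (Theorem 4).
- **Every other language forces memorization or hallucination.** Under the same assumption, Theorem 1 gives a reading under which efficient learners essentially cannot produce a new fact. This completes a dichotomy over all finite alphabets (Corollary 1). For binary strings, the dichotomy holds for plain Shannon entropy.

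**Interpretation.** Demonstrations reveal the rules, and they also point to places where facts are plentiful. Such places are hard to find even when the rules are known. For independent sets of a graph this is easy to see: a demonstrator of high entropy must show large independent sets, and all their subsets are facts. General rules have no such monotonicity. We show that a substitute nevertheless exists in every tractable language.

### 1.1 Related work

The closest work is by De et al. (2015), who learn the *uniform* distribution on the satisfying assignments of a formula in total variation. They use signatures to prove hardness for 3-CNF and, by a blow-up construction, for monotone 2-CNF. Our cryptographic lower bounds adapt these two ideas. They also give a group-theoretic problem in which samples make generation easier. Their general positive result, and those of Kalavasis et al. (2026), assume approximate counting and sampling oracles. Among Boolean languages, efficient approximate counting is known only in the affine case (Dyer et al., 2010). Our learner pursues the entropy objective, needs only a satisfiability algorithm, and allows any faithful demonstrator.

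Risteski & Vuong (2026) prove a memorize-or-hallucinate theorem for Ising models. Jimenez et al. (2026) study polynomial-time generation of new strings in a mistake-bounded version of the model of Kleinberg & Mullainathan (2024). New facts can also be found by enumeration (Creignou & Hébrard, 1997), but listing polynomially many facts yields only $O(\log L)$ bits of entropy.

Technically, we use the algorithms of Bulatov (2017) and Zhuk (2020) and the absorption theory of Barto & Kozik (2012). We combine them with a Clarkson-style sampling argument (Clarkson, 1995; Gärtner & Welzl, 2001) and with compression in the spirit of Littlestone & Warmuth (1986).

## 2 Preliminaries

Logarithms are in base 2, and $\epsilon_L:=1/(L\log|D|)$. All our upper bounds on entropy come from one inequality.

**Fact 1.** *For every model $p$ and nonempty $G\subseteq\mathcal X$,*
$$H_\pi(p)\le\log|\pi(G)|+1+p[\mathcal X\setminus G]/\epsilon_L.$$

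*Proof.* The indicator of $G$ has entropy at most 1. Conditionally on $G$, the entropy of the reading is at most $\log|\pi(G)|$. Conditionally on its complement, it is at most $L\log|D|$. ∎

An operation $f:D^m\to D$ is a *polymorphism* of $\Gamma$ if every $R\in\Gamma$ is closed under coordinatewise application of $f$. Since $\Gamma$ contains the singletons, its polymorphisms are idempotent: $f(a,\dots,a)=a$. An idempotent operation $w$ of arity at least 2 is a *weak near-unanimity* (WNU) operation if, for all $a,b\in D$,
$$w(b,a,\dots,a)=w(a,b,\dots,a)=\dots=w(a,\dots,a,b).$$
Over a binary alphabet, $\Gamma$ has a WNU polymorphism exactly when it is Horn, dual Horn, 2-CNF or affine. These are the classes of Schaefer (1978).

Given a WNU operation $w$, call a subset of $D^m$ *closed* if $w$ preserves it. A *term* is a composition of $w$ and projections. Terms are idempotent and preserve closed sets. For $S\subseteq D^L$, write $P_i(S)=\{x_i:\mathbf x\in S\}$.

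**Fact 2** (Bulatov, 2017; Zhuk, 2020). *For a fixed finite set of relations preserved by a WNU operation, satisfiability of conjunctions of rules is decidable in polynomial time.*

We apply this to $\Gamma$ together with all closed subsets of $D$. By pinning letters, we can then compute each $P_i(S)$ and the lexicographically first member of any nonempty set $S$ given by such rules.

A nonempty closed set $B$ *absorbs* a closed set $P\supseteq B$, written $B\lhd P$, if some term $t$ returns an element of $B$ whenever its arguments lie in $P$ and at most one lies outside $B$. It follows directly that $B$ absorbs every closed set between $B$ and $P$. Also, any coordinate projection of $B$ absorbs the same projection of $P$.

**Fact 3** (Barto & Kozik, 2012, Proposition 2.4 and Theorem 2.3).

1. *Absorption is transitive.*
2. *Let $B,B'$ be closed sets with no proper absorbing subsets. If $R\subseteq B\times B'$ is closed and is the edge set of a connected bipartite graph on $B\sqcup B'$, then $R=B\times B'$.*

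**Fact 4** (Taylor, 1977; Bulatov & Jeavons, 2001; Maróti & McKenzie, 2008). *If $\Gamma$ has no WNU polymorphism, there are disjoint nonempty sets $D_0,D_1\subseteq D$ with the following property. Every polymorphism $f$ has an index $i$ such that, for $v\in\{0,1\}$, we have $f(a_1,\dots,a_m)\in D_v$ whenever all arguments lie in $D_0\cup D_1$ and $a_i\in D_v$.*

## 3 Impossibility Results

Let $\Gamma_{\rm IS}$ be the Boolean language consisting of $\neg(x\wedge y)$ and the singletons. It is Horn, so it has a WNU polymorphism. Information maximization is already hard for this language.

**Example 1.** Given a graph on $L$ vertices, let the training set consist of its independent sets of size at most two. The smallest consistent concept in $\mathcal C_{\Gamma_{\rm IS}}$ is the family $\mathcal T$ of all independent sets. With tolerance $1/L$, the rule of Wu et al. therefore maximizes $H(p)$ subject to $\mathsf{hall}(p,\mathcal T)<1/L$. The optimum is at least the independence number.

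For a feasible $p$, let $s$ be the largest integer such that independent sets of size at least $s$ have mass at least $1/L$. All but $2/L$ of the mass lies on sets of size at most $s$, so Fact 1 gives $H(p)\le s\log(L+1)+3$. With high probability, $L^2$ draws from $p$ include an independent set of size at least $s$.

Thus an efficient learner that came within a factor $L^{1-\beta}$ of the optimum would approximate maximum independent set within $O(L^{1-\beta}\log L)$. This implies $\mathsf{NP}\subseteq\mathsf{BPP}$ (Håstad, 1999; Zuckerman, 2007).

Example 1 does not prevent matching a demonstrator, since the uniform distribution on its training set has only $O(\log L)$ bits. For that we need problems that stay hard when solutions are supplied.

If one-way functions exist, so do stateless, strongly unforgeable signatures (Rompel, 1990; Goldreich, 2004, §6.5.2). This means that an efficient algorithm with the public key and a signing oracle has negligible probability of producing a valid message–signature pair that the oracle did not issue.

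**Lemma 1.** *Assume one-way functions exist, and let $\beta\in(0,1)$. In time polynomial in $\lambda$, one can draw a NAND circuit $V$ with $g$ gates, together with a sampler for a distribution $\mu$ on its accepted inputs, such that:*

1. *$H(\mu)\ge\max\{\lambda,g^{1-\beta}\}$ for large $\lambda$;*
2. *an efficient algorithm given $V$ and samples from $\mu$ has negligible probability of finding an accepted input that is not among the samples.*

*Proof.* Draw a key pair. An input is a tuple $(\tau,m_1,s_1,\dots,m_t,s_t)$ with $\tau\in\{0,1\}^\lambda$ and $m_j\in\{0,1\}$. The circuit accepts if each $s_j$ is a valid signature of $(\tau,j,m_j)$, with $j$ written in $\lambda$ bits. Under $\mu$, the tag $\tau$ and the bits $m_j$ are uniform and the signatures are honest.

Then $H(\mu)\ge\lambda+t$ and $g\le t\lambda^c$, where $c$ depends only on the signature scheme. Taking $t=\lambda^{\lceil c/\beta\rceil}$ gives $g\le t^{1+\beta}$, which proves the first claim.

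The sampled tags are distinct except with negligible probability. A new accepted input then either has a new tag, or differs in some $(m_j,s_j)$ from the unique sample with its tag. In both cases it contains a forgery. ∎

We may assume that every input wire of $V$ feeds a gate.

**Theorem 1** (No WNU, no new facts). *Assume one-way functions exist and $\Gamma$ has no WNU polymorphism. Fix $\beta\in(0,1)$ and an efficient learner. For infinitely many $L$, there are a reading $\pi$, a facts set $\mathcal T\in\mathcal C_\Gamma$ and a faithful $q$ with $H_\pi(q)\ge L^{1-\beta}$ such that, with probability $1-o(1)$,*
$$H_\pi(\hat p)\le\log n+2+\mathsf{hall}(\hat p,\mathcal T)/\epsilon_L.$$
*This holds even if the learner is given the rules of $\mathcal T$. If $|D|=2$, the reading can be the identity.*

*Proof.* Take $D_0,D_1$ from Fact 4 and fix letters $d_v\in D_v$. Consider a gadget whose positions are indexed by $D^4$, so that an assignment is a map $f:D^4\to D$. For each $R\in\Gamma$ and each four tuples of $R$, impose the rule that their coordinatewise image under $f$ lies in $R$. The solutions are exactly the 4-ary polymorphisms. Distinguish the positions
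$$u_1=(d_0,d_0,d_1,d_1),\qquad u_2=(d_0,d_1,d_0,d_1),\qquad u_3=(d_1,d_1,d_1,d_0).$$
By Fact 4, every solution has $f(u_j)\in D_{v_j}$ for $j=1,2,3$, where $(v_1,v_2,v_3)$ is a row of the NAND table. Conversely, each row is realized, with $f(u_j)=d_{v_j}$, by exactly one of the four projections.

Draw $(V,\mu)$ from Lemma 1 with parameter $\beta/2$. Use one gadget per gate, identify its positions $u_1,u_2,u_3$ with the wires of that gate, and pin the output wire to $d_1$. This defines $\mathcal T\in\mathcal C_\Gamma$ with $L\le|D|^4g$. Every fact decodes to an accepted input. Every accepted input is encoded as a fact by using projections in the gadgets. Let $q$ be the encoding of $\mu$.

On wires, let the reading send $D_1$ to $d_1$ and all other letters to $d_0$. Let it be constant on the remaining positions. The reading of a fact and its decoded input determine each other. If $|D|=2$, every polymorphism is a projection, so the decoded input determines the whole fact and the identity reading has this property too. Hence $H_\pi(q)=H(\mu)\ge L^{1-\beta}$ for large $\lambda$.

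Let $G$ be the set of facts whose reading occurs in the training set. Running the learner and decoding one draw from $\hat p$ finds a new accepted input with probability at least $\mathbb E\,\hat p[\mathcal T\setminus G]$. This expectation is therefore negligible. For each $\lambda$, fix $(V,\mu)$ for which it is at most its average. Markov's inequality gives $\hat p[\mathcal T\setminus G]\le\epsilon_L$ with probability $1-o(1)$. Since $|\pi(G)|\le n$, Fact 1 completes the proof. ∎

## 4 Efficient Learning via the Structure of the Rules

From now on, fix a WNU polymorphism of $\Gamma$. A *cube* in a nonempty set $S\subseteq\mathcal X$ consists of a set $J$ of positions and letters $c,e$ such that:

- $\pi_j(c)\ne\pi_j(e)$ for every $j\in J$;
- every pattern in $\{c,e\}^J$ extends to a member of $S$.

Its *dimension* is $|J|$, which may be zero. Define $\psi(k)=k\log^2(8L/k)$, with $\psi(0)=0$.

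We show that each fact either leads efficiently to a large cube or has a reading with a short description. A demonstrator of high entropy cannot be concentrated on facts of the second kind.

### 4.1 From one fact to many

Write $a^k$ for the constant tuple, and $a^k[j\to u]$ for that tuple with entry $j$ replaced by $u$. The first lemma shows that $O(k)$ suitable tuples force a cube of dimension $k$.

**Lemma 2.** *Let $P\subseteq D$ be closed, let $B$ be a minimal absorbing subset of $P$, and let $\sigma:D\to D$. Suppose $a\in P$ and $b\in B$ satisfy $\sigma(a)\ne\sigma(b)$. Let $R_k$ be the smallest closed set containing $b^k$ and all tuples $a^k[j\to u]$ with $j\le k$ and $u\in P$. Then there are letters $c,e$ with $\sigma(c)\ne\sigma(e)$ such that $\{c,e\}^k\subseteq R_k$ for every $k$.*

*Proof.* Deleting a coordinate maps $R_{k+1}$ onto $R_k$, so a pair that works for $k+1$ works for $k$. There are finitely many pairs, so it suffices to find one for each fixed $k$. Let $t$ be an $m$-ary term witnessing $B\lhd P$.

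*Case 1: $\sigma$ is not constant on $B$.* It suffices to prove $B^k\subseteq R_k$. We follow the rectangularity argument of Barto & Kozik (2012).

By minimality and transitivity, $B$ has no proper absorbing subset. Neither does any power of $B$. Indeed, if $E\lhd B^s$, then by idempotence every nonempty section of $E$ along one coordinate absorbs $B$ and so equals $B$. Changing one coordinate at a time gives $E=B^s$.

We induct on $k$, starting from $R_1=P$. For $k\ge2$, the set $R'=R_k\cap B^k$ contains $b^k$ and absorbs $R_k$ via $t$. Its projection to the first $k-1$ coordinates absorbs $R_{k-1}\supseteq B^{k-1}$, so it equals $B^{k-1}$. Its projection to the last coordinate likewise equals $B$. Thus $R'$ is a bipartite graph on $B^{k-1}\sqcup B$ with no isolated vertices.

To see that it is connected, take edges $(\mathbf v,u)$ and $(\mathbf v',u')$. Let $u_j$ be the value of $t$ on $j$ copies of $u'$ followed by $m-j$ copies of $u$, so that $u_0=u$ and $u_m=u'$. For $1\le j\le m$ and $z\in\{u,u'\}$, apply $t$ to
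$$\underbrace{(\mathbf v',u'),\dots,(\mathbf v',u')}_{j-1},\ (a^{k-1},z),\ \underbrace{(\mathbf v,u),\dots,(\mathbf v,u)}_{m-j}.$$
Both results lie in $R'$ by absorption. They have the same first component, and their last components are $u_{j-1}$ and $u_j$. Hence $u$ is connected to $u'$, and Fact 3 gives $R'=B^k$.

*Case 2: $\sigma$ is constant on $B$.* Put $t_1=t$, and let $t_{s+1}$ apply $t$ to $m$ copies of $t_s$ on disjoint variables. Then $t_s$ returns an element of $B$ whenever its arguments lie in $P$ and at most $s$ lie outside $B$. This follows by induction: with $s+1$ exceptions, at most one copy of $t_s$ receives more than $s$ of them.

Take $s=k|D|$. For a set $A$ of argument places, let $f(A)$ be the value of $t_s$ with $a$ on $A$ and $b$ elsewhere. We use a minimal sensitive block, as in Nisan (1991). Choose an inclusion-minimal $A$ with $\sigma(f(A))\ne\sigma(b)$, which exists because the full set gives the value $a$. Since $f(A)\notin B$, we have $|A|>k|D|$.

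Put $c=f(A)$. By pigeonhole, there are distinct $j_1,\dots,j_k\in A$ for which all the values $f(A\setminus\{j_l\})$ equal one letter $e$. Minimality gives $\sigma(e)=\sigma(b)\ne\sigma(c)$.

Given $E\subseteq[k]$, apply $t_s$ to the following members of $R_k$. Put $a^k[l\to b]$ in place $j_l$ for each $l\in E$, put $a^k$ in the other places of $A$, and put $b^k$ outside $A$. The result equals $e$ on $E$ and $c$ elsewhere. Hence $\{c,e\}^k\subseteq R_k$. ∎

The next two lemmas supply the two kinds of tuples that Lemma 2 needs.

**Lemma 3.** *Given rules for a nonempty $S\in\mathcal C_\Gamma$, one can compute in polynomial time an* anchor *$\mathbf b(S)\in S$, depending only on $S$, whose $i$-th letter lies in a minimal absorbing subset of $P_i(S)$ for every $i$.*

*Proof.* Start with $S_0=S$ and suppose $S_{i-1}\lhd S$. Then $P_i(S_{i-1})$ absorbs $P_i(S)$, so it contains a minimal absorbing subset of $P_i(S)$. Let $B_i$ be the first such subset in a fixed order, and put $S_i=\{\mathbf x\in S_{i-1}:x_i\in B_i\}$.

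This set is nonempty, and it absorbs $S_{i-1}$ via the term witnessing $B_i\lhd P_i(S)$. By transitivity, $S_i\lhd S$. Return the lexicographically first member of $S_L$. Fact 2 gives the running time. ∎

Now fix $\mathbf y\in S$. For a set $W$ of positions, let $S[W]$ be the set of members of $S$ that agree with $\mathbf y$ on $W$. Say that $W$ *narrows* position $i$ if $P_i(S[W])\ne P_i(S)$. Call $J$ *free* if no $j\in J$ is narrowed by $J\setminus\{j\}$. Narrowing can be tested in polynomial time and is preserved when $W$ grows. In particular, subsets of free sets are free.

**Lemma 4.** *Let $N$ be a nonempty set of positions with $|P_i(S)|\ge2$ for all $i\in N$. In expected polynomial time, one can find a nonempty free set $J\subseteq N$ and a set $W\subseteq N$ that narrows every position of $N$, with*
$$|W|\le20\,|J|\log(8L/|J|).$$

*Proof.* Start with $W=\emptyset$, $N'=N$, and $J$ any singleton in $N$, which is free. While $|N'|>8|J|$, draw a uniform subset $Q\subseteq N'$ of size $m=8|J|$ and compute the free set
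$$F=\{j\in Q:\ Q\setminus\{j\}\text{ does not narrow }j\}.$$
If $|F|\ge2|J|$, replace $J$ by $F$. Otherwise, if $Q$ narrows at least a quarter of $N'$, add $Q$ to $W$ and delete from $N'$ the positions that $Q$ narrows. When the loop ends, add $N'$ to $W$. Every subset of $N$ narrows its own elements, so $W$ narrows all of $N$.

For the running time, let $\theta$ be the probability that a uniform $(m-1)$-subset of $N'$ fails to narrow a uniformly chosen further element of $N'$. By symmetry, $\mathbb E|F|=m\theta$. By monotonicity, the expected fraction of $N'$ not narrowed by $Q$ is at most $\theta$.

If $\theta\ge1/2$, then $|F|\ge m/4$ with probability at least $1/3$, because $|F|\le m$. If $\theta<1/2$, Markov's inequality shows that $Q$ narrows a quarter of $N'$ with probability at least $1/3$. Thus each iteration makes an update with probability at least $1/3$, and only $O(\log L)$ updates are possible.

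Let $s$ be the final size of $J$. While $|N'|>s$, the loop adds at most $1+\log_{4/3}(L/s)$ sets, each of size at most $8s$. Afterwards it adds at most $s$ positions in total, and the last step adds at most $8s$. Therefore
$$|W|\le8s\log_{4/3}(L/s)+17s\le20s\log(8L/s).\qquad∎$$

**Theorem 2** (Algorithmic Sauer–Shelah lemma). *Given rules for $S\in\mathcal C_\Gamma$, a reading $\pi$ and a member $\mathbf y\in S$, a randomized algorithm returns a cube in $S$ in expected polynomial time. Let $\kappa(\mathbf y)$ be the smallest dimension it can return on input $\mathbf y$. There is a constant $C$, depending only on $|D|$, such that for every integer $0\le k\le L$,*
$$\big|\{\pi(\mathbf y):\mathbf y\in S,\ \kappa(\mathbf y)\le k\}\big|\le2^{C\psi(k)}.$$

*Proof.* Start with $S_1=S$ and the set of active positions $A_1=[L]$. For $\ell=1,\dots,|D|$, do the following.

1. Compute $\mathbf b^\ell=\mathbf b(S_\ell)$ and $N_\ell=\{i\in A_\ell:\pi_i(y_i)\ne\pi_i(b^\ell_i)\}$.
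2. Apply Lemma 4 to $(S_\ell,\mathbf y,N_\ell)$ to obtain $J_\ell$ and $W_\ell$. If $N_\ell$ is empty, take both to be empty.
3. Put $S_{\ell+1}=S_\ell[W_\ell]$ and $A_{\ell+1}=\{i\in A_\ell:P_i(S_{\ell+1})\ne P_i(S_\ell)\}$.

Lemma 4 applies because $\mathbf y$ and $\mathbf b^\ell$ both lie in $S_\ell$ and differ throughout $N_\ell$.

*Finding the cube.* Take the largest $J_\ell$ and group its positions $j$ by the quadruple $(P_j(S_\ell),y_j,b^\ell_j,\pi_j)$. There are at most $K=2^{|D|}|D|^{|D|+2}$ groups. Let $J$ be the largest group, with quadruple $(P,a,b,\sigma)$.

The projection of $S_\ell$ to $J$ is closed. It contains the constant tuple $b^{J}$, which comes from the anchor. Since $J$ is free, it also contains $a^J[j\to u]$ for all $j\in J$ and $u\in P$. Lemma 2 therefore gives a cube on $J$ in $S_\ell\subseteq S$. Its letters depend only on the quadruple, so they can be read from a fixed finite table. Return this cube, or the empty cube if every $J_\ell$ is empty.

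*Recovering the reading.* The *record* of a run is the list of sets $W_\ell$ together with the letters of $\mathbf y$ on them. Given $S$, the record determines every $S_\ell$, and hence every $A_\ell$ and $\mathbf b^\ell$.

A position that stays active loses a possible letter at every stage but never loses $y_i$. Thus $A_{|D|+1}=\emptyset$, and each position $i$ lies in some $A_\ell\setminus A_{\ell+1}$. For that $\ell$, the set $W_\ell$ does not narrow $i$. Hence $i\notin N_\ell$, which means $\pi_i(y_i)=\pi_i(b_i^\ell)$. So the record determines $\pi(\mathbf y)$.

*Counting records.* If $\kappa(\mathbf y)\le k$, some run on $\mathbf y$ has $|J_\ell|\le Kk$ for all $\ell$. For $k=0$ its record is empty, so there is at most one reading. Now let $k\ge1$. The function $s\log(8L/s)$ increases on $(0,L]$, while $\log(8L/s)$ decreases. Lemma 4 therefore gives
$$|W_\ell|\le v:=20Kk\log(8L/k).$$
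The number of possibilities for one stage of the record is at most
$$\sum_{j\le v}\binom Lj|D|^j\le\Big(\frac{|D|L}{k}\Big)^{v}\sum_{j}\binom Lj\Big(\frac kL\Big)^j\le\Big(\frac{|D|L}{k}\Big)^{v}\exp(k).$$
There are $|D|$ stages, so the logarithm of the number of records is at most $C\psi(k)$. ∎

For $|D|=2$, one logarithm can be saved. Narrowing a position then forces its letter. Consequently, an inclusion-minimal $W\subseteq N$ that narrows all of $N$ is itself free: if $W\setminus\{j\}$ narrowed $j\in W$, we would have $S[W\setminus\{j\}]=S[W]$. Taking $J=W$ in place of Lemma 4 replaces $\psi(k)$ by $k\log(8L/k)$, here and in Theorem 3.

This binary form of Theorem 2 is optimal up to the constant. The independent sets of $k$ disjoint cliques of size $L/k$ number $(1+L/k)^k$ and contain no cube of dimension $k+1$.

### 4.2 The learner

**Theorem 3** (Matching the demonstrator). *Suppose $\Gamma$ has a WNU polymorphism. There is a learner that uses $n=O(L^{r+1}+L\log(1/\delta))$ samples and time $\mathrm{poly}(L,1/\delta)$ such that, for every reading $\pi$, every $\mathcal T\in\mathcal C_\Gamma$ and every faithful $q$:*

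1. *The model $\hat p$ is always uniform on $2^k$ facts with distinct readings, for some integer $k\ge0$. In particular, $\mathsf{hall}(\hat p,\mathcal T)=0$ and $H_\pi(\hat p)=k$.*
2. *With probability at least $1-\delta$, we have $H_\pi(q)\le C\psi(k)+2$, and therefore*
$$H_\pi(\hat p)\ge\frac{H_\pi(q)-2}{C\log^2(8L)}.$$

*Proof.* Put $\eta=\epsilon_L/2$ and draw two batches of $m=\lceil(M+\ln(3/\delta))/\eta\rceil$ samples each.

As in the elimination algorithm of Valiant (1984), let $S$ be defined by all rules that hold on the first batch. These include the rules of $\mathcal T$, so $\emptyset\ne S\subseteq\mathcal T$. Run Theorem 2 on each point of the second batch that lies in $S$. Keep the largest cube found, with the empty cube as the default, and let $k$ be its dimension.

The model draws a uniform pattern of this cube and outputs the lexicographically first member of $S$ extending it. By Fact 2, this is a polynomial-size circuit. Part 1 follows.

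For part 2, a concept of $q$-mass below $1-\eta$ contains the first batch with probability at most $\exp(-\eta m)$. There are at most $2^M$ concepts, so $q[S]\ge1-\eta$ except with probability $\delta/3$.

Condition on the first batch. Let $k_0\ge0$ be the least integer with
$$q[\{\mathbf y\in S:\kappa(\mathbf y)>k_0\}]\le\eta.$$
If $k_0\ge1$, the points with $\kappa(\mathbf y)\ge k_0$ have mass greater than $\eta$. The second batch misses them with probability at most $\delta/3$. Outside this event, $k\ge k_0$.

When both conclusions hold, the set $G=\{\mathbf y\in S:\kappa(\mathbf y)\le k\}$ has mass at least $1-\epsilon_L$. Theorem 2 and Fact 1 give $H_\pi(q)\le C\psi(k)+2$.

Finally, stop the search after $3/\delta$ times the polynomial bound on its expected running time, and use the empty cube if it has not finished. By Markov's inequality, this adds at most $\delta/3$ to the failure probability. ∎

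Because the reading of $\hat p$ is uniform, all its Rényi entropies equal $k$. Rényi entropies of order $\alpha>1$ are at most the Shannon entropy, so the same guarantee holds for each of them.

**Corollary 1** (Dichotomy). *Assume one-way functions exist. For a rule language $\Gamma$, the following are equivalent, where each guarantee is required with probability at least $2/3$ for all large $L$, all $\pi$, all $\mathcal T\in\mathcal C_\Gamma$ and all faithful $q$.*

1. *$\Gamma$ has a WNU polymorphism.*
2. *Some efficient learner has hallucination rate zero and $H_\pi(q)\le O(\log^2L)\,H_\pi(\hat p)+2$.*
3. *For some $\beta\in(0,1)$, some efficient learner has hallucination rate at most $\epsilon_L$ and $H_\pi(q)\le L^{1-\beta}(H_\pi(\hat p)+1)$.*

*If $|D|=2$, the equivalence also holds with $\pi$ restricted to the identity.*

*Proof.* Theorem 3 shows that 1 implies 2, and 2 implies 3 with $\beta=1/2$. If 1 fails, Theorem 1 gives instances with $H_\pi(q)\ge L^{1-\beta/2}$. On them, with probability $1-o(1)$, a hallucination rate of at most $\epsilon_L$ forces $H_\pi(\hat p)=O(\log L)$. So 3 fails. ∎

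Readings cannot be dropped over larger alphabets. Suppose letters are pairs of bits, and the relations other than singletons impose 3-clauses on the first bits only. Satisfiability is then NP-hard. Yet a learner can copy one sample and randomize its second bits at all positions that vary in the training set. This never hallucinates and, with polynomially many samples, attains half of $H(q)$ up to an additive constant.

## 5 Conclusion and Discussion

For facts defined by a finite rule language, efficient non-hallucinating learning under all readings has the same boundary as tractable satisfiability, assuming one-way functions. On the tractable side, a learner can come within a polylogarithmic factor of any demonstrator, although coming within $L^{1-\beta}$ of the best safe model may be intractable.

The exact loss on that side remains open. Theorem 4 below rules out an exact match in general. The clique example shows that a logarithmic loss is inherent in models built from one cube, but it does not rule out a constant factor for other models. It also remains open to classify languages over larger alphabets when only the identity reading is allowed.

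## A A Lower Bound for Exact Matching

We adapt the blow-up method of De et al. (2015) to show that the exact guarantee of Wu et al. cannot be made efficient, even for a language with a WNU polymorphism.

**Theorem 4.** *Assume one-way functions exist. No efficient learner achieves both $\mathsf{hall}(\hat p,\mathcal T)\le1/L$ and $H(\hat p)\ge H(q)$, with probability at least $2/3$, for all $\mathcal T\in\mathcal C_{\Gamma_{\rm IS}}$ and faithful $q$.*

*Proof.* Draw $(V,\mu)$ from Lemma 1. Form a graph with one vertex for each gate and each correct assignment to the wires of that gate, keeping only output value 1 at the output gate. Join two vertices if they disagree on a wire. An independent set uses at most one vertex per gate, so there are at most $5^g$ independent sets. Those of size $g$ correspond bijectively to accepted inputs.

Replace each vertex by $3g$ pairwise nonadjacent twins, and let $\mathcal T$ be the family of independent sets of the new graph. The *shadow* of a fact is the set of original vertices whose twins it uses. Put $Z=2^{3g}-1\ge5^g$. A shadow of size $j$ belongs to exactly $Z^j$ facts.

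Let $q$ draw a shadow of size $g$ according to $\mu$, and then a uniform fact with that shadow. Then $H(q)\ge\lambda+g\log Z$. Samples from $q$ can be simulated from samples from $\mu$, up to negligible error.

Let $G$ consist of the facts whose shadow has size below $g$ or occurs in the training set. Then
$$|G|\le5^gZ^{g-1}+nZ^g\le(n+1)Z^g.$$
Every fact outside $G$ yields a new accepted input. As in Theorem 1, we can fix $(V,\mu)$ so that $\hat p[\mathcal T\setminus G]\le1/L$ with probability $1-o(1)$. If also $\mathsf{hall}(\hat p,\mathcal T)\le1/L$, Fact 1 gives
$$H(\hat p)\le g\log Z+\log(n+1)+3.$$
Since $n$ is polynomial in $\lambda$, this is less than $H(q)$ for large $\lambda$. ∎
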